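\documentclass[11pt]{article}
\usepackage[a4paper, total={7in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\argmin}{argmin}

\title{Between speed and function value restart: The exact range of linear convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maul\'en, Guo and Peypouquet introduced a family of restarting schemes, indexed by $\lambda\in[0,1]$, for the inertial dynamics with viscous damping $\alpha/t$ and Hessian-driven damping $\beta$. They proved linear convergence for strongly convex functions when $\beta>0$ and $\lambda\le\frac1{2\alpha}$. We show that, for every $\alpha>0$, their conclusion holds if and only if $\beta>0$ or $\lambda\le\frac13$. If the multiplicative constant may depend on the initial point, it holds if and only if $\beta>0$ or $\lambda<\frac12$. In the positive results, strong convexity is replaced by convexity and the Polyak--\L ojasiewicz inequality. For $\beta>0$ the exponent is explicit, and it is optimal up to an absolute factor on ill-conditioned problems when $\beta\ge1/\sqrt L$, where $L$ is the Lipschitz constant of the gradient.
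\end{abstract}

\section{Introduction}

Nesterov's accelerated gradient method \cite{Nes} is modeled in continuous time by
\begin{equation}\label{avd}\tag{AVD}
\ddot x(t)+\frac\alpha t\dot x(t)+\nabla\phi(x(t))=0,
\end{equation}
as shown by Su, Boyd and Cand\`es \cite{SBC}. When $\phi$ is strongly convex and $\alpha\ge3$, the function values converge as $\mathcal O(t^{-2\alpha/3})$ \cite{ACPR,SBC}, but the decay is only polynomial even for quadratics. A linear rate is recovered in \cite{SBC} by restarting the dynamics each time the speed stops growing. Maul\'en and Peypouquet \cite{MP} carried this over, for convex functions with quadratic growth, to the system with Hessian-driven damping of \cite{APR}:
\begin{equation}\label{din}\tag{DIN-AVD}
\ddot x(t)+\frac\alpha t\dot x(t)+\beta\nabla^2\phi(x(t))\dot x(t)+\nabla\phi(x(t))=0.
\end{equation}
Without restarts, linear rates for a high-resolution variant of \eqref{din} are given in \cite{WP}, under strong convexity and for $0<\beta<2/\sqrt\mu$.

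The speed restart tends to act early. The function value restart of O'Donoghue and Cand\`es \cite{OC} waits for as long as $\phi$ decreases. For \eqref{avd} with $\alpha=3$, it converges linearly on convex quadratics \cite{BCLShen}. However, Bao, Chen, Li and Sun \cite{BCLSun} recently found a smooth strongly convex function on which it is never triggered.

Between these two rules lies the \emph{$\lambda$-extended speed restart} of Maul\'en, Guo and Peypouquet \cite{MGP}, which acts when $t^{\alpha\lambda}\norm{\dot x(t)}$ stops growing. The choice $\lambda=0$ is the speed restart, and $(\beta,\lambda)=(0,1)$ is the function value restart. The main theorem of \cite{MGP} gives linear convergence for strongly convex $\phi$ when $\beta>0$ and $\lambda\le\frac1{2\alpha}$. Whether the restarting time is bounded for larger $\lambda$ is left there as an open question. For $\alpha=3$, these results leave a gap between $\lambda=\frac16$ and the counterexample at $(\beta,\lambda)=(0,1)$.

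We settle the question for all values of the parameters. The answer does not depend on $\alpha$:
\begin{center}
\begin{tabular}{lll}
\toprule
Parameters & Restarting times & Linear convergence\\
\midrule
$\beta>0$, $\ 0\le\lambda\le1$ & bounded & uniform in the initial point\\
$\beta=0$, $\ 0\le\lambda\le1/3$ & bounded & uniform in the initial point\\
$\beta=0$, $\ 1/3<\lambda<1/2$ & finite, possibly unbounded & holds, but may not be uniform\\
$\beta=0$, $\ 1/2\le\lambda\le1$ & possibly infinite & may fail\\
\bottomrule
\end{tabular}
\end{center}

Section \ref{s:sol} collects some facts about \eqref{din}. Section \ref{s:schemes} describes the scheme and states Theorems \ref{T1} and \ref{T2}. The restarting time is bounded from below in Section \ref{s:lower} and from above in Section \ref{s:upper}. The proof of Theorem \ref{T1} is completed in Section \ref{s:decrease}. Section \ref{s:sharp} contains the examples that prove Theorem \ref{T2}, and Section \ref{s:concl} has some closing comments.

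\section{The solutions of \eqref{din}}\label{s:sol}

Let $\alpha>0$ and $\beta\ge0$. Our standing hypothesis is the following.
\begin{itemize}
\item[(H)] The function $\phi\in\mathcal C^2(\R^n)$ is convex, nonconstant and attains its minimum $\phi^*$. Its gradient is $L$-Lipschitz, and $2\mu(\phi-\phi^*)\le\norm{\nabla\phi}^2$ for some $\mu>0$.
\end{itemize}
Then $\mu\le L$, and $\phi-\phi^*\ge\frac\mu2\operatorname{dist}(\cdot,\argmin\phi)^2$ by \cite[Theorem 5]{BNPS}.

Under (H), the set $\argmin\phi$ is affine. Otherwise, take a point $y$ in its affine hull but outside it, with projection $\bar y$, and let $d=y-\bar y$. The quantity $\inner{\nabla^2\phi(\cdot)d}{d}$ vanishes on the relative interior of $\argmin\phi$, hence at $\bar y$. This contradicts $\phi(\bar y+sd)-\phi^*\ge\frac\mu2s^2\norm d^2$ for $s>0$. By convexity, $\phi$ is therefore invariant under translations parallel to $\argmin\phi$, and the motion takes place in an orthogonal slice. So we may assume that $\argmin\phi=\{0\}$ and $\phi^*=0$, whence
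\begin{equation}\label{qg}
\tfrac\mu2\norm x^2\le\phi(x)\le\tfrac L2\norm x^2 .
\end{equation}

By \cite[Theorem 2.1]{MP}, for each $z$ the system \eqref{din} has exactly one solution $x_z\in\mathcal C^1([0,\infty))\cap\mathcal C^2((0,\infty))$ with $x_z(0)=z$ and $\dot x_z(0)=0$. We call it the \emph{trajectory} of $\phi$ from $z$, and abbreviate
\[
x=x_z,\qquad v=\dot x,\qquad g=\nabla\phi(x),\qquad H=\nabla^2\phi(x),\qquad F=\phi(x)-\phi^*.
\]
The equation gives
\begin{gather}
t^\alpha v(t)=-\int_0^ts^\alpha(g+\beta Hv)\,ds,\label{int}\\
\frac d{dt}\Big(F+\frac12\norm v^2\Big)=-\frac\alpha t\norm v^2-\beta\inner{Hv}v.\label{energy}
\end{gather}
Differentiating $t^\alpha\inner vx$ and using $F\le\inner gx$, we also get
\begin{equation}\label{virial}
\int_0^ts^\alpha\big(F-\norm v^2\big)\,ds\le-t^\alpha\inner{v(t)}{x(t)}-\beta\int_0^ts^\alpha\inner{Hv}x\,ds.
\end{equation}

\begin{lemma}\label{L:basic}
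\begin{itemize}
\item[a)] If $\beta=0$, the energy $F+\frac12\norm v^2$ decreases to $0$.
\item[b)] Let $\tilde x$ be a trajectory of another function $\tilde\phi$. Suppose that $\norm{\tilde x(0)-z}\le\epsilon$, and that $\norm{\nabla\phi(\tilde x)-\nabla\tilde\phi(\tilde x)}\le\epsilon$ on $[0,S]$. Then $\norm{x-\tilde x}_{\mathcal C^1([0,S])}\le K\epsilon$, where $K$ depends only on $\beta$, $L$ and $S$.
\end{itemize}
\end{lemma}

\begin{proof}
a) By \eqref{qg} and \eqref{energy}, $x$ and $v$ are bounded and $\int_0^\infty\norm v^2\,ds/s<\infty$. Dominated convergence gives $t^{-\alpha-1}\int_0^ts^\alpha\norm v^2ds\to0$, and \eqref{virial} gives the same limit for $F$. Since the energy is nonincreasing, it tends to $0$.

b) Integration by parts in \eqref{int} yields $v(t)=-\beta g(t)+t^{-\alpha}\int_0^t(\alpha\beta-s)s^{\alpha-1}g\,ds$. Hence
\[
\norm{v(t)-\dot{\tilde x}(t)}\le(2\beta+t)\Big(\epsilon+L\max_{[0,t]}\norm{x-\tilde x}\Big),
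\]
and Gr\"onwall's inequality applies.
\end{proof}

\section{Restarting schemes}\label{s:schemes}

\subsection{From a single cycle to linear convergence}

Let $\lambda\in[0,1]$ and $z\notin\argmin\phi$. Following \cite{MGP}, set
\[
\varphi_{z,\lambda}(t)=\frac{1}{2t^{2\alpha\lambda}}\frac d{dt}\Big(t^{2\alpha\lambda}\norm{v}^2\Big),\qquad
T^\lambda(z)=\inf\{t>0:\varphi_{z,\lambda}(t)\le0\}.
\]
The time $T^\lambda(z)$ is nondecreasing in $\lambda$, and we write $T$ when no confusion can arise. By \eqref{energy},
\begin{equation}\label{crit}
\varphi_{z,\lambda}=-\dot F-\frac{\alpha(1-\lambda)}t\norm v^2-\beta\inner{Hv}v.
\end{equation}
In particular, $\dot F<0$ on $(0,T)$.

The \emph{restarted trajectory} $\bm x_{z_0}$ follows $x_{z_0}$ during a time $T^\lambda(z_0)$, then follows the trajectory from the point reached, and so on. Each piece is called a \emph{cycle}. A cycle with $T=\infty$ is the last one, and the motion stops if it reaches a minimizer. As in \cite{MGP}, the scheme is \emph{proper} if the lengths of the cycles lie between two positive constants and each cycle monotonically reduces $F$ by at least a fixed factor.

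The next observation is a variant of \cite[Lemma 1]{MGP}, in which each cycle contributes a decrease according to its own length.

\begin{lemma}\label{L:abstract}
Let $Z$ be $\R^n$ or a sublevel set of $\phi$, and let $\tau,\kappa>0$. Suppose that, for each $z\in Z\setminus\argmin\phi$, we have $T\ge\tau$ and $F(t)\le e^{-\kappa t}F(0)$ for all finite $t\in[\tau,T]$. Then, for $z_0\in Z$ and with $C=e^{\kappa\tau}$,
\begin{equation}\label{rate}
\phi(\bm x_{z_0}(t))-\phi^*\le Ce^{-\kappa t}\big(\phi(z_0)-\phi^*\big)\qquad\text{for all }t\ge0.
\end{equation}
\end{lemma}

\begin{proof}
The restarted trajectory stays in $Z$. A completed cycle of length $s$ multiplies the gap by at most $e^{-\kappa s}$. The current cycle, after a time $s$, has multiplied it by at most $e^{\kappa\tau}e^{-\kappa s}$.
\end{proof}

\subsection{Main results}

\begin{theorem}\label{T1}
Assume {\rm(H)}, and let $\alpha>0$, $\beta\ge0$ and $\lambda\in[0,1]$.
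\begin{itemize}
\item[i)] If $\beta>0$, the scheme is proper, and \eqref{rate} holds for all $z_0$ with $C=e^{1+\alpha}$ and
\[
\kappa=\kappa_1:=\frac1{16}\cdot\frac{1+\alpha\lambda}{1+\alpha}\cdot\frac{\beta\mu}{1+\beta^2L}.
\]
\item[ii)] If $\lambda\le\frac13$, the scheme is proper, and \eqref{rate} holds for all $z_0$ with $C=e^{1+\alpha}$ and
\[
\kappa=\frac{c\,\mu}{\beta L+\sqrt L}.
\]
Here $c>0$ depends only on $(\alpha,\lambda)$ if $\lambda<\frac13$, and only on $(\alpha,L/\mu)$ if $\lambda=\frac13$.
\item[iii)] If $\beta=0$ and $\lambda<\frac12$, every restarting time is finite. For each $z_0$ there is $C$ such that \eqref{rate} holds with $\kappa=c\mu/\sqrt L$, where $c>0$ depends only on $(\alpha,\lambda)$.
\end{itemize}
\end{theorem}

Let $\mathcal S$ be the class of strongly convex functions with Lipschitz gradient on finite-dimensional Euclidean spaces. The second result shows that the ranges above cannot be enlarged, even within $\mathcal S$.

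\begin{theorem}\label{T2}
Let $\alpha>0$.
\begin{itemize}
\item[i)] Let $\beta=0$. There exist $\phi\in\mathcal S\cap\mathcal C^2$, a point $z_0$ and $c>0$ such that, for every $\lambda\in[\frac12,1]$, we have $T^\lambda(z_0)=\infty$ and $\phi(\bm x_{z_0}(t))-\phi^*\ge ct^{-\alpha}$ for $t\ge1$.
\item[ii)] Let $\beta=0$, $\lambda\in(\frac13,1]$ and $\epsilon>0$. There exist $\phi\in\mathcal S\cap\mathcal C^\infty$ and $c>0$ such that $\sup_zT^\lambda(z)=\infty$ and, for all large $t$,
\[
\sup_{z_0\notin\argmin\phi}\frac{\phi(\bm x_{z_0}(t))-\phi^*}{\phi(z_0)-\phi^*}\ge c\,t^{-\frac{2\alpha}3-\epsilon}.
\]
\item[iii)] Let $\lambda\in[0,1]$, $\beta\ge1/\sqrt L$ and $L\ge4(1+\alpha)\mu$. If one pair $(C,\kappa)$ satisfies \eqref{rate} for all $z_0$ and all $\phi\in\mathcal C^\infty(\R)$ with $\mu\le\phi''\le L$, then $\kappa\le96\kappa_1$.
\end{itemize}
\end{theorem}

\begin{remark}
Theorem \ref{T1} also improves the rate inside the range of \cite{MGP}. For example, take $\alpha=3$, $\lambda=\frac16$ and $\beta=1/\sqrt L$. The bound on the restarting time in the proof of \cite[Proposition 2]{MGP} is then exponentially large in $(L/\mu)^2$, so the resulting exponent is exponentially small. Here $\kappa_1=\frac3{256}\mu/\sqrt L$.
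\end{remark}

\section{Lower bound for the restarting time}\label{s:lower}

Bounds of the following type appear in \cite{MGP,MP,SBC}. We need a version that grows linearly with $\alpha\lambda$. From now on,
\[
\tau=\frac{1+\alpha\lambda/2}{3\beta L+\sqrt L}.
\]

\begin{proposition}\label{P:lower}
We have $T^\lambda(z)\ge\tau$. Moreover, for all finite $t\in[\tau,T^\lambda(z)]$,
\begin{equation}\label{speed}
\norm{v(t)}\ge\frac{e^{-1-\alpha}\,\tau}{\alpha+1}\Big(\frac\tau t\Big)^{\alpha\lambda}\norm{\nabla\phi(z)}.
\end{equation}
\end{proposition}

\begin{proof}
Write $p=\alpha\lambda/2$. By \eqref{int} and \eqref{din}, both $v(t)/t$ and $\dot v(t)$ tend to $-\nabla\phi(z)/(\alpha+1)$ as $t\to0$. Hence $T^{\lambda/2}(z)>0$. Integrating the gradient term of \eqref{int} by parts and using \eqref{din}, we find
\[
\dot v-\frac vt=-\int_0^t\Big(\frac st\Big)^{\alpha+1}Hv\,ds-\beta Hv+\frac{\beta(\alpha+1)}t\int_0^t\Big(\frac st\Big)^\alpha Hv\,ds.
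\]
Let $0<t\le\min\{\tau,T^{\lambda/2}(z)\}$. Then $0<\norm{v(s)}\le(t/s)^p\norm{v(t)}$ for $0<s\le t$. Since $p\le\alpha/2$ and $t\le(1+p)/\sqrt L$,
\[
\Big\Vert\dot v-\frac vt\Big\Vert\le\Big[\frac{Lt}{\alpha+2-p}+\beta L+\frac{\beta L(\alpha+1)}{\alpha+1-p}\Big]\norm v\le\big(\sqrt L+3\beta L\big)\norm v=\frac{1+p}\tau\norm v.
\]
It follows that $\varphi_{z,\lambda/2}(t)\ge(1+p)(\frac1t-\frac1\tau)\norm v^2$, so $T^\lambda(z)\ge T^{\lambda/2}(z)\ge\tau$. It also follows that $\frac d{dt}\ln(\norm v/t)\ge-(1+p)/\tau$ on $(0,\tau]$, which gives \eqref{speed} at $t=\tau$. The function $t^{\alpha\lambda}\norm v$ keeps increasing up to $T^\lambda(z)$.
\end{proof}

\section{Upper bound for the restarting time}\label{s:upper}

The argument of \cite{MGP} integrates the dissipation along the lower bound \eqref{speed}. It needs $\int^\infty t^{-2\alpha\lambda}dt=\infty$, which is the source of the restriction $\lambda\le\frac1{2\alpha}$. We use two other mechanisms.

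\subsection{With Hessian-driven damping}

Before the restart, \eqref{crit} bounds the curvature $\inner{Hv}v$ by $-\dot F/\beta$. This leads to a differential inequality that involves only $F$.

\begin{lemma}\label{L:exp}
If $\beta>0$, then $F(t)\le e^{-\kappa_1t}F(0)$ for all finite $t\in[\tau,T]$.
\end{lemma}

\begin{proof}
Set $\gamma=\beta^{-1}+\beta L$. We use Young's inequality, $\norm{Hv}^2\le L\inner{Hv}v$, and then \eqref{crit} and (H). On $(0,T)$, they give
\[
\ddot F+\frac\alpha t\dot F=\inner{Hv}v-\beta\inner g{Hv}-\norm g^2
\le\Big(1+\frac{\beta^2L}2\Big)\inner{Hv}v-\frac12\norm g^2\le-\gamma\dot F-\mu F.
\]
Let $m(t)=t^\alpha e^{\gamma t}$. From $(tm)'=(\alpha+1+\gamma t)m$ we get
\begin{equation}\label{weight}
\int_0^tm\,ds\ge\frac{t\,m(t)}{\alpha+1+\gamma t}.
\end{equation}
Since $F$ decreases, $m(t)\dot F(t)\le-\mu\int_0^tmF\,ds\le-\mu F(t)\int_0^tm\,ds$. Therefore
\[
\ln\frac{F(t)}{F(0)}\le-\int_0^t\frac{\mu s\,ds}{\alpha+1+\gamma s}\le-\frac{\mu t^2}{2(\alpha+1+\gamma t)}.
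\]
Finally, $\gamma\ge2\sqrt L$ implies $\tau\ge(1+\alpha\lambda)/(7\gamma)$. Hence $\frac{\alpha+1}t+\gamma\le8\gamma\frac{1+\alpha}{1+\alpha\lambda}$ for $t\ge\tau$.
\end{proof}

\begin{proposition}\label{P:upper1}
If $\beta>0$, then $T^\lambda(z)$ is bounded by a constant that depends only on $\alpha,\beta,\lambda,\mu$ and $L$.
\end{proposition}

\begin{proof}
Set $b=\alpha/\tau+\beta L$, and suppose that $I=[t,t+1/b]\subset[\tau,T)$. Let $V$ and $X$ be the maxima of $\norm v$ and $\norm x$ on $I$. Since $\norm{\dot v}\le bV+LX$ on $I$,
\[
2X\ge\Big\Vert\int_Iv\,ds\Big\Vert\ge\frac Vb-\frac{bV+LX}{2b^2},
\]
that is, $V\le(4b+L/b)X$. By \eqref{qg}, Lemma \ref{L:exp} and (H), we have $X\le\mu^{-1}e^{-\kappa_1t/2}\norm{\nabla\phi(z)}$. Comparison with \eqref{speed} gives
\[
\frac{e^{-1-\alpha}\,\tau}{\alpha+1}\Big(\frac\tau t\Big)^{\alpha\lambda}\le\frac{4b+L/b}\mu\,e^{-\kappa_1t/2},
\]
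which bounds $t$.
\end{proof}

\subsection{With little or no Hessian-driven damping}

For $\lambda\in(0,1)$, set
\[
q_\lambda=\frac{2\lambda}{1-\lambda}.
\]
Let $0<t\le S\le T$, with $S$ finite. By \eqref{crit}, $F(t)\ge\alpha(1-\lambda)\int_t^S\norm{v(s)}^2ds/s$. Since $\norm{v(s)}\ge(t/s)^{\alpha\lambda}\norm{v(t)}$ in this integral,
\begin{equation}\label{tail}
q_\lambda F(t)\ge\big(1-(t/S)^{2\alpha\lambda}\big)\norm{v(t)}^2.
\end{equation}
Thus a long cycle has $\norm v^2$ at most about $q_\lambda F$ in its early part. We compare this with $\inner gx$, which is always at least $F$, and is close to $2F$ near the minimizer. The two thresholds come from $q_{1/3}=1$ and $q_{1/2}=2$.

Write $h=\frac12\norm x^2$ and $B=\inner gx-F$. The standard bounds on the Bregman divergence, together with (H), give
\begin{equation}\label{breg}
\frac\mu LF\le\frac{\norm g^2}{2L}\le B\le Lh.
\end{equation}

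\begin{proposition}\label{P:upper2}
Let $\beta\sqrt L\le\frac1{10}$ and $0<\lambda<\frac12$. Set $\sigma=1$ if $\beta=0$, and $\sigma=\frac12$ otherwise. Suppose that $F+\sigma B\ge qF$ on $[t_0,T)$, for some $q\in(q_\lambda,2]$ and $t_0\ge0$. Then, with $\eta=(q-q_\lambda)/2$,
\[
T\le\Big(\frac2\eta\Big)^{\frac1{2\alpha\lambda}}\Big(t_0+\frac{\alpha+2\pi}{\sqrt{\eta\mu}}\Big).
\]
\end{proposition}

\begin{proof}
Set $\omega=\sqrt{\eta\mu}\le\sqrt L$ and $\delta=(\eta/2)^{1/(2\alpha\lambda)}$, and take a finite $S\le T$. It is enough to show that $I=[t_0+\alpha/\omega,\delta S]$, if nonempty, has length at most $2\pi/\omega$. On $I$ we have $h>0$, and \eqref{tail} gives
\[
\norm v^2\le\frac{q_\lambda}{1-\eta/2}F\le(q_\lambda+\eta)F=(q-\eta)F\le2Lh.
\]
Consider $R=(\dot h+\beta B)/h$. The last inequality and \eqref{breg} show that $R\le2\sqrt L+\beta L$. Consequently,
\[
1-\frac{\alpha\beta}t-\beta R\ge1-3\beta\sqrt L-\beta^2L\ge\sigma\qquad\text{on }I.
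\]
Since $\dot B=\inner{Hv}x$, the equation gives $\ddot h+\frac\alpha t\dot h+\beta\dot B=\norm v^2-F-B$. Using $F\ge\mu h$, we obtain
\begin{align*}
\dot R&=-R^2-\frac\alpha tR+\frac1h\Big[\norm v^2-F-\Big(1-\frac{\alpha\beta}t-\beta R\Big)B\Big]\\
&\le-R^2+\omega|R|-\omega^2\le-\frac12(R^2+\omega^2).
\end{align*}
So $\arctan(R/\omega)$ decreases on $I$ at rate at least $\omega/2$. Its range has length at most $\pi$, which proves the claim.
\end{proof}

\begin{corollary}\label{C:upper}
If $\beta\sqrt L\le\frac1{10}$ and $\lambda\le\frac13$, then $T^\lambda(z)\le K/\sqrt\mu$. The constant $K$ depends only on $(\alpha,\lambda)$ if $\lambda<\frac13$, and only on $(\alpha,L/\mu)$ if $\lambda=\frac13$.
\end{corollary}

\begin{proof}
Take $t_0=0$. For $0<\lambda<\frac13$, use $q=1$. For $\lambda=\frac13$, use $q=1+\frac\mu{2L}$, as permitted by \eqref{breg}. For $\lambda=0$, use $T^0\le T^{1/6}$.
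\end{proof}

\section{Function value decrease and proof of Theorem \ref{T1}}\label{s:decrease}

\begin{proposition}\label{P:decrease}
For all $\beta\ge0$ and all finite $t\in(0,T]$,
\[
F(t)\le\Big(1-\min\Big\{\frac16,\ \frac{\mu t^2}{8(\alpha+1)^2(2+\beta Lt)}\Big\}\Big)F(0).
\]
\end{proposition}

\begin{proof}
Let $\Delta=F(0)-F(t)$. On $[0,t]$ we have $F\ge F(0)-\Delta$, $\norm v^2\le2\Delta$ and $\norm x^2\le2F(0)/\mu$. By \eqref{energy}, we also have $\frac12\norm{v(t)}^2+\beta\int_0^t\inner{Hv}v\,ds\le\Delta$. Divide \eqref{virial} by $t^\alpha$ and apply the Cauchy--Schwarz inequality:
\[
\frac{t\,(F(0)-3\Delta)}{\alpha+1}\le\sqrt{\frac{2F(0)}\mu}\Big(\norm{v(t)}+\beta\int_0^t\sqrt{L\inner{Hv}v}\,ds\Big)\le\sqrt{\frac{2F(0)}\mu(2+\beta Lt)\Delta}.
\]
If $\Delta\le F(0)/6$, the left-hand side is at least $tF(0)/(2\alpha+2)$, and it remains to take squares.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
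All the exponents below are at most $\sqrt L$, so that $e^{\kappa\tau}\le e^{1+\alpha}$.

i) Combine Propositions \ref{P:lower} and \ref{P:upper1} with Lemmas \ref{L:abstract} and \ref{L:exp}.

ii) If $\beta\sqrt L>\frac1{10}$, then $1+\beta^2L\le101\beta^2L$, and the claim follows from i). Otherwise, $T\le K/\sqrt\mu$ by Corollary \ref{C:upper}, and $2/\tau+\beta L\le3\sqrt L$. For $t\in[\tau,T]$, Proposition \ref{P:decrease} then gives
\begin{equation}\label{cycle}
F(t)\le e^{-c\mu t/\sqrt L}F(0),\qquad c=\min\Big\{\frac1{6K},\frac1{24(\alpha+1)^2}\Big\}.
\end{equation}
Thus the scheme is proper and Lemma \ref{L:abstract} applies.

iii) By ii), we may assume $\lambda>0$. Let $q=(q_\lambda+2)/2<2$. Taylor's formula gives $\inner{\nabla\phi(x)}x=2\phi(x)+o(\norm x^2)$ as $x\to0$. By \eqref{qg}, there is $\rho>0$ such that $\inner{\nabla\phi(x)}x\ge q\phi(x)$ on $Z=\{\phi\le\rho\}$.

Every trajectory eventually stays in $Z$, by Lemma \ref{L:basic}a). So Proposition \ref{P:upper2} shows that every restarting time is finite. By Propositions \ref{P:lower} and \ref{P:decrease}, each cycle reduces $F$ by a fixed factor, so the restarted trajectory reaches $Z$ after finitely many cycles. For $z\in Z$, Proposition \ref{P:upper2} applies with $t_0=0$ and gives $T\le K(\alpha,\lambda)/\sqrt\mu$. Hence \eqref{cycle} holds on $Z$. We apply Lemma \ref{L:abstract} there, and absorb the initial cycles into $C$.
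\end{proof}

\section{Sharpness}\label{s:sharp}

In Sections \ref{ss:avg}--\ref{ss:third} we take $\beta=0$. Equation \eqref{int} then has a unique global solution for every $\phi\in\mathcal S$, by Picard iteration. The results of Sections \ref{s:sol} and \ref{s:lower}, as well as \eqref{crit} and \eqref{tail}, remain valid for these functions, with $Hv$ read as the almost everywhere derivative of $g$. Complex spaces carry their real inner product.

\subsection{Averaging over time scales}\label{ss:avg}

The following lemma allows us to ignore the restarting criterion on bounded time intervals.

\begin{lemma}\label{L:avg}
Let $x$ be a trajectory of $\phi\in\mathcal S$, and let $a(t)=t^{2\alpha\lambda}\norm{\dot x(t)}^2$. Assume that $\dot a(t)>0$ for large $t$, and that $0<a(t)<\lim_{s\to\infty}a(s)\le\infty$ for all $t>0$. Then some $\Phi\in\mathcal S$, as smooth as $\phi$, has a trajectory $X$ with $T^\lambda(X(0))=\infty$. If $a$ is bounded, so is $t^{2\alpha\lambda}\norm{\dot X}^2$.
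\end{lemma}

\begin{proof}
Choose $0<t_-<t_+$ such that $\dot a>0$ on $(0,t_-]\cup[t_+,\infty)$ and $a<a(t_+)$ on $(0,t_+)$. Since $a(0)=0$, there is $R>t_+/t_-$ with $a(t_+/R)<\min_{[t_-,t_+]}a$. Considering the cases $Rt\le t_-$, $t_-<Rt<t_+$ and $Rt\ge t_+$, we see that
\[
a(Rt)>a(t)\qquad\text{for all }t>0.
\]
For $j=1,\dots,N$, set $\sigma_j=R^{j/N}$ and $c_j=\sigma_j^{\alpha\lambda-1}$. Then $X(t)=(c_jx(\sigma_jt))_{j=1}^N$ is a trajectory of
\[
\Phi(x_1,\dots,x_N)=\sum_jc_j^2\sigma_j^2\,\phi(x_j/c_j),
\]
and $A_N(t):=t^{2\alpha\lambda}\norm{\dot X(t)}^2=\sum_ja(\sigma_jt)$. Clearly $\dot A_N>0$ outside $[t_-/R,t_+]$. On that interval, the convergence of Riemann sums gives, uniformly,
\[
\frac{\ln R}N\,t\dot A_N(t)\longrightarrow\int_1^Rt\,\dot a(\sigma t)\,d\sigma=a(Rt)-a(t)>0.
\]
So $\dot A_N>0$ on $(0,\infty)$ for large $N$.
\end{proof}

\subsection{The threshold $\lambda=1/2$}

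We first steer a planar trajectory onto a pair of Bessel functions of the first and second kinds. This idea underlies the counterexample of \cite{BCLSun} for $\alpha=3$, and we realize it for all $\alpha$ by a shooting argument. We then modify the function near its minimizer in order to reach $\lambda=\frac12$.

\begin{proof}[Proof of Theorem \ref{T2}i)]
\emph{Step 1: a Bessel spiral.} Fix an even $\psi\in\mathcal C^\infty(\R)$ with $\psi(x)=x^2/2$ for $|x|\le1$, $1<\psi''\le4$ for $|x|>1$, and $\psi''=4$ for $|x|\ge2$. Let $w_z$ be its trajectory from $z\ge1$, and let $\nu=(\alpha-1)/2$. By \eqref{energy}, $|w_1|\le1$. So $w_1$ solves $\ddot w+\frac\alpha t\dot w+w=0$ and is a multiple of $t^{-\nu}J_\nu(t)$.

By uniqueness, $(w_z,\dot w_z)$ never vanishes. Its Pr\"ufer angle $\theta_z$, the continuous argument of $w_z-i\dot w_z$ with $\theta_z(0)=0$, satisfies
\[
\dot\theta_z=1-\frac\alpha{2t}\sin2\theta_z+\Big(\frac{\psi'(w_z)}{w_z}-1\Big)\cos^2\theta_z,
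\]
where the quotient is read as $1$ at $w_z=0$. The last term is nonnegative, and it vanishes for $z=1$. Set $d_z=\theta_z-\theta_1$. By comparison, each of the inequalities $d_z>0$ and $d_z\ge\pi$ persists once it holds at a positive time. Since $\theta_z(t)\sim\frac{\psi'(z)}{z(\alpha+1)}t$ as $t\to0$, we have $d_z>0$ on $(0,\infty)$ for every $z>1$.

As $z\to\infty$, Lemma \ref{L:basic}b) shows that $w_z/z\to w_1(2\,\cdot)$ in $\mathcal C^1$ on bounded intervals. The angle of this limit differs from $\theta_1(2t)$ by at most $\pi/2$, and $\theta_1(t)/t\to1$ as $t\to\infty$. Hence $d_Z(t_1)\ge\pi$ for some $Z>1$ and $t_1>0$.

By Lemma \ref{L:basic} and Dini's theorem, there is $t_2>t_1$ such that $|w_z|\le1$ on $[t_2,\infty)$ for all $z\in[1,Z]$. On $[1,Z]$, the continuous function $z\mapsto d_z(t_2)$ takes every value in $(0,\pi)$. We can therefore choose $z$ so that $d_z(t_2)\in(0,\pi)$ and $w_z$ is a nonzero multiple of $t^{-\nu}Y_\nu(t)$ on $[t_2,\infty)$. The Wronskian of $w_1$ and $w_z$ has no zero in $(0,\infty)$. Indeed, $0<d_z<\pi$ on $(0,t_2]$, and afterwards they are independent solutions of the same linear equation.

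For suitable $c_1,c_2\ne0$, the curve $x^0=c_1w_1+ic_2w_z$ satisfies
\[
x^0(t)=\sqrt{\pi/2}\;t^{-\nu}\big(J_\nu(t)+iY_\nu(t)\big)\qquad(t\ge t_2).
\]
Neither $x^0$ nor $\dot x^0$ vanishes on $(0,\infty)$. It is a trajectory of $\phi_0(x_1+ix_2)=\frac12x_1^2+c_2^2\psi(x_2/c_2)$, which equals $\frac12|x|^2$ near $0$. By the modulus and phase formulas for Bessel functions \cite[\S\S10.17--10.18]{DLMF}, we have $x^0=t^{-\alpha/2}\rho_0e^{i\vartheta_0}$ for $t\ge t_2$, where
\[
\dot\vartheta_0=\rho_0^{-2},\qquad (\rho_0-1)^{(k)}=\mathcal O(t^{-2-k})\quad(k\ge0).
\]
The derivative bounds follow from Cauchy's estimates, since the expansions hold in a complex sector.

\emph{Step 2: a radial modification.} Direct calculation shows that any curve $x=t^{-\alpha/2}\rho e^{i\vartheta}$ with $\dot\vartheta=\rho^{-2}$ satisfies $\ddot x+\frac\alpha t\dot x+K(t)x=0$, with
\[
K=\rho^{-4}-\frac{\ddot\rho}\rho+\frac{\alpha(\alpha-2)}{4t^2},\qquad\text{and}\qquad a:=t^\alpha|\dot x|^2=\rho^{-2}+\Big(\dot\rho-\frac{\alpha\rho}{2t}\Big)^2.
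\]
In particular, $t^\alpha|\dot x^0|^2$ is bounded. Fix $\ell\in\mathcal C^\infty(\R)$ such that $\ell=0$ on $(-\infty,1]$, $0\le\ell'\le\alpha/4$, $\ell'(s)=e^{-s}$ for large $s$, and
\[
a_\infty:=e^{\ell(\infty)}>\sup_{t>0}t^\alpha|\dot x^0(t)|^2.
\]
Let $t_3>t_2$ be large. Below, $\ell$ and $\ell'$ are evaluated at $\ln(t/t_3)$. Set $x=x^0$ on $[0,t_3]$, and continue this curve with $\rho=\rho_0e^{-\ell/2}$. Write $r=|x|$. For $t\ge t_3$, up to errors $\mathcal O(t^{-2})$ whose constants do not depend on $t_3$,
\begin{equation}\label{asym}
\frac{t\dot r}r\approx-\frac{\alpha+\ell'}2,\qquad K\approx e^{2\ell},\qquad t\dot K\approx2\ell'e^{2\ell},\qquad a\approx e^\ell,\qquad t\dot a\approx\ell'e^\ell.
\end{equation}
For large $t_3$, the radius $r$ decreases strictly to $0$ on $[t_3,\infty)$ and is at least $r(t_3)$ on $[0,t_3]$. Also, $\phi_0=\frac12|\cdot|^2$ on the disk of radius $r(t_3)$. On this disk, replace $\phi_0$ by $U(|\cdot|)$, where $U(r(t_3))=r(t_3)^2/2$ and $U'(r(t))=K(t)r(t)$. Nothing changes near the boundary circle, because $K=1$ on $[t_3,et_3]$. The eigenvalues of the new Hessian are $U'/r=K$ and
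\[
U''=K+\frac{\dot Kr}{\dot r}=e^{2\ell}\,\frac{\alpha-3\ell'}{\alpha+\ell'}+\mathcal O(t^{-2}).
\]
They are bounded, they exceed $\frac1{10}$ if $t_3$ is large, and both tend to $a_\infty^2$ at the origin. So the new function belongs to $\mathcal S\cap\mathcal C^2$, and $x$ is one of its trajectories.

\emph{Step 3: conclusion.} For large $t$ we have $\ell'=t_3/t$, so $\dot a>0$ by \eqref{asym}. For all $t\ge t_3$ we have $a_\infty-e^\ell\ge c\,t_3/t$, where $c>0$ does not depend on $t_3$. Hence, if $t_3$ is large, $0<a(t)<a_\infty=\lim a$ for all $t>0$. Lemma \ref{L:avg}, with $\lambda=\frac12$, provides $\Phi_1\in\mathcal S\cap\mathcal C^2$ and a trajectory $X_1$ such that
\begin{equation}\label{X1}
T^{1/2}(X_1(0))=\infty,\qquad t^\alpha\norm{\dot X_1(t)}^2\text{ is increasing and bounded}.
\end{equation}
Then $T^\lambda(X_1(0))=\infty$ for all $\lambda\ge\frac12$. Letting $S\to\infty$ in \eqref{tail}, we get $2F(t)\ge\norm{\dot X_1(1)}^2t^{-\alpha}$ for $t\ge1$.
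\end{proof}

\subsection{The threshold $\lambda=1/3$}\label{ss:third}

Here we prescribe a slowly decaying curve and recover the function by convex interpolation, in the spirit of \cite{THG}. Contracting and rotating trajectories are used in this way, for a discrete method, in \cite{PS}.

\begin{lemma}\label{L:interp}
Let $(x_i,g_i,f_i)$ be any family in $\R^n\times\R^n\times\R$ such that, for some $c>0$ and all $i,j$,
\begin{equation}\label{interp}
f_j-f_i-\inner{g_i}{x_j-x_i}\ge c\big(\norm{x_j-x_i}^2+\norm{g_j-g_i}^2\big).
\end{equation}
Then there is $\Phi\in\mathcal S$, with constants depending only on $c$, such that $\Phi(x_i)=f_i$ and $\nabla\Phi(x_i)=g_i$.
\end{lemma}

\begin{proof}
By \cite[Theorem 2.4]{ALM}, an arbitrary family with $f_j-f_i-\inner{g_i}{x_j-x_i}\ge\frac1{2M}\norm{g_j-g_i}^2$ is interpolated by a convex function with $M$-Lipschitz gradient. The family $(x_i,g_i-cx_i,f_i-\frac c2\norm{x_i}^2)$ satisfies this condition with $M=c+1/c$. Add $\frac c2\norm\cdot^2$ to its interpolant.
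\end{proof}

Conversely, the values and gradients of any function in $\mathcal S$ satisfy \eqref{interp} for some $c>0$.

The curve will be a spiral whose plane drifts, so that different turns stay well apart. To achieve this in finite dimension, we use a lacunary series as in Assouad's embedding theorem \cite{Ass}.

\begin{lemma}\label{L:zeta}
There is an absolute constant $c_0>0$ with the following property. For each $\varepsilon\in(0,1)$, there is a smooth curve $\zeta$ from $[1,\infty)$ to the unit sphere of some $\R^d$ such that, with $\delta=|\ln(s/t)|$:
\begin{itemize}
\item[a)] $\zeta^{(k)}(t)=\mathcal O(t^{-3/16-k/4})$ for $k=1,2,3$;
\item[b)] $1-|\inner{\zeta(s)}{\zeta(t)}|\ge c_0\min\{\delta^{1/2},t^{9/8}\delta^2\}$ if $\delta\le1$;
\item[c)] $\inner{\zeta(s)}{\zeta(t)}=0$ if $\varepsilon\le\delta\le1/\varepsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a smooth $\chi:\R\to[0,1]$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. For an integer $m\ge3$ and $u\ge0$, let
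\[
W(u)=\sum_{j\ge0}\chi\big(\tfrac34u-j\big)\,e^{-j/4}\exp(ie^ju)\,\bm e_{j\bmod m}\in\C^m.
\]
The $j$-th term vanishes unless $j<\frac34u+1$, and its $k$-th derivative is bounded by $C_ke^{j(k-1/4)}$. Hence $\norm W\le5$, and $W^{(k)}(u)=\mathcal O(e^{\frac34(k-\frac14)u})$ for $k\ge1$.

Given $u\ge0$ and $\delta\in(0,1]$, set $j=\lfloor\min\{\frac34u,\ln\frac1\delta\}\rfloor$ and $\Lambda=e^{3j/4}\delta$. Consider the increments, from $u$ to $u+\delta$, of the terms in the coordinate $j\bmod m$.
\begin{itemize}
\item The term $j$ changes by at least $\Lambda/2$.
\item The term $j-lm$, with $l\ge1$, changes by at most $C_1e^{-3lm/4}\Lambda$.
\item The term $j+lm$, with $l\ge1$, vanishes at both points if $j=\lfloor\frac34u\rfloor$. Otherwise $e^j\delta\ge1/e$, and it changes by at most $2e^{1-lm/4}\Lambda$.
\end{itemize}
Fixing $m$ as a large absolute constant, we obtain
\[
\norm{W(u+\delta)-W(u)}\ge\frac\Lambda4\ge\frac1{4e}\min\{\delta^{1/4},e^{9u/16}\delta\}.
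\]
Let $\zeta_1=(1,W)/\sqrt{1+\norm W^2}\in\R^{2m+1}$. Lagrange's identity gives
\[
1-\inner{\zeta_1(u)}{\zeta_1(u')}^2\ge26^{-2}\norm{W(u)-W(u')}^2.
\]
Next, take an integer $N>3\varepsilon^{-2}+3$. Let $\zeta_2$ be a smooth periodic curve of unit vectors in $\R^N$ that moves from $\bm e_{l\bmod N}$ to $\bm e_{(l+1)\bmod N}$, within their plane, during $[l\varepsilon/3,(l+1)\varepsilon/3]$. Then $\zeta_2(u)\perp\zeta_2(u')$ whenever $\varepsilon\le|u-u'|\le1/\varepsilon$.

Set $\zeta(t)=\zeta_1(\ln t)\otimes\zeta_2(\ln t)$. Inner products multiply under tensor products, which gives b) and c). The chain rule gives a).
\end{proof}

\begin{lemma}\label{L:spiral}
Let $\frac\alpha3<p<\frac\alpha2$. There is a smooth curve $y:[0,\infty)\to\C^d$, vanishing on $[0,1]$, with the following properties, where $G=-\ddot y-\frac\alpha t\dot y$.
\begin{itemize}
\item[a)] As $t\to\infty$, the functions $y,\dot y,G,\dot G$ are $\mathcal O(t^{-p})$. Moreover, $t^{2p}\norm{\dot y}^2\to1$ and $t\frac d{dt}(t^{2p}\norm{\dot y}^2)\to0$.
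\item[b)] There are $c>0$ and $t_0\ge2$ such that, for all $s,t\ge t_0$,
\[
D(s,t):=\int_t^s\inner{G(r)-G(t)}{\dot y(r)}\,dr\ge c\big(\norm{y(s)-y(t)}^2+\norm{G(s)-G(t)}^2\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $b=\frac\alpha{2p}-1$. The assumption on $p$ says that $0<b<\frac12$. Set $c_1=2e^{-p}c_0$, and choose $\varepsilon\in(0,1)$ so that
\begin{equation}\label{eps}
c_1\varepsilon^{-1/2}\ge2pe^{2p}\qquad\text{and}\qquad 2b<1-2e^{-p/\varepsilon}.
\end{equation}
With $\zeta$ from Lemma \ref{L:zeta}, let $y(t)=t^{-p}e^{it}\zeta(t)$ for $t\ge2$, and cut it off smoothly on $[1,2]$. Since $\zeta$ is a real unit vector,
\[
\norm y^2=t^{-2p},\qquad\norm{\dot y}^2=t^{-2p}\big(1+\norm{\dot\zeta}^2+p^2t^{-2}\big),\qquad t\norm{\dot\zeta}\,\norm{\ddot\zeta}=\mathcal O(t^{-1/8}).
\]
Differentiation shows that $\xi:=G-y$ satisfies
\begin{equation}\label{xi}
\xi=-2it^{-p}e^{it}\dot\zeta+\mathcal O(t^{-p-11/16}),\qquad\norm\xi+\norm{\dot\xi}=\mathcal O(t^{-p-7/16}).
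\end{equation}
This proves a). It also follows that
\[
\inner\xi{\dot y}=-\frac12\frac d{dt}\big(\norm{\dot y}^2+\norm y^2\big)-\frac\alpha t\norm{\dot y}^2=\big(2p-\alpha+o(1)\big)t^{-2p-1}.
\]
Below, $o(1)$ is uniform as $\min\{s,t\}\to\infty$. Write $Y=\norm{y(s)-y(t)}$ and $\delta=|\ln(s/t)|$. Then
\begin{align}
D(s,t)&=\tfrac12Y^2+\int_t^s\inner{\xi(r)-\xi(t)}{\dot y(r)}\,dr\label{D1}\\
&=\tfrac12Y^2+\big(b+o(1)\big)(s^{-2p}-t^{-2p})-\inner{\xi(t)}{y(s)-y(t)}.\label{D2}
\end{align}
Take the imaginary part of $e^{-it}(y(s)-y(t))$, and also its Hermitian product with $\dot\zeta(t)$, which is orthogonal to $\zeta(t)$. This gives, respectively,
\begin{equation}\label{two}
s^{-p}|\sin(s-t)|\le Y,\qquad s^{-p}|\inner{\dot\zeta(t)}{\zeta(s)}|\le\norm{\dot\zeta(t)}\,Y.
\end{equation}
To prove b), it suffices to show that $D\ge cY^2$ and $\norm{\xi(s)-\xi(t)}=\mathcal O(Y)$ for large $s$ and $t$.

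\smallskip\noindent\textbf{Case I: $|s-t|\le1$.} By \eqref{two}, $t^{-p}|s-t|=\mathcal O(Y)$. So \eqref{xi} and \eqref{D1} give $\norm{\xi(s)-\xi(t)}=o(Y)$ and $D=(\frac12+o(1))Y^2$.

\smallskip\noindent\textbf{Case II: $|s-t|\ge1$ and $\delta\le\varepsilon$.} Here $\delta\ge1/(3t)$. By Lemma \ref{L:zeta}b),
\[
Y^2\ge2(st)^{-p}\big(1-|\inner{\zeta(s)}{\zeta(t)}|\big)\ge c_1t^{-2p}\min\{\delta^{1/2},t^{9/8}\delta^2\}.
\]
This has two consequences. First, by \eqref{eps}, for large $t$,
\[
Y^2\ge c_1t^{-2p}\delta\min\{\varepsilon^{-1/2},t^{1/8}/3\}\ge2pe^{2p}t^{-2p}\delta\ge|s^{-2p}-t^{-2p}|.
\]
Second, $t^{-p-7/16}=\mathcal O(Y)$. Hence $\xi(s)$ and $\xi(t)$ are $\mathcal O(Y)$, and the remainder in the first formula of \eqref{xi} is $o(Y)$. By \eqref{two}, the contribution of the leading term of $\xi(t)$ to \eqref{D2} has absolute value
\[
2(st)^{-p}|\sin(s-t)|\,|\inner{\dot\zeta(t)}{\zeta(s)}|\le2e^p\norm{\dot\zeta(t)}\,Y^2=o(Y^2).
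\]
Therefore $D\ge(\frac12-b-o(1))Y^2$.

\smallskip\noindent\textbf{Case III: $\delta\ge\varepsilon$.} We have $Y^2\ge(1-2e^{-p/\varepsilon})(s^{-2p}+t^{-2p})$. For $\delta\le1/\varepsilon$, this follows from orthogonality. For $\delta\ge1/\varepsilon$, it follows from $(st)^{-p}\le e^{-p\delta}(s^{-2p}+t^{-2p})$. So $\xi(s)$ and $\xi(t)$ are $o(Y)$, and
\[
D\ge\Big(\frac12-\frac b{1-2e^{-p/\varepsilon}}-o(1)\Big)Y^2.
\]
The limiting coefficient is positive by \eqref{eps}.
\end{proof}

Lemma \ref{L:spiral} gives the interpolation inequality only for large times. We handle the remaining times by adjoining the trajectory \eqref{X1}.

\begin{proposition}\label{P:never}
For each $\lambda\in(\frac13,\frac12)$, some $\Phi\in\mathcal S$ has a trajectory $X$ with $T^\lambda(X(0))=\infty$.
\end{proposition}

\begin{proof}
Take $p\in(\alpha/3,\alpha\lambda)$ and $y$ as in Lemma \ref{L:spiral}. For $A\ge1$ and $t\ge0$, consider the points $x(t)=(AX_1(t),y(t))$, with gradients $(A\nabla\Phi_1(X_1(t)),G(t))$ and values $A^2\Phi_1(X_1(t))+\int_0^t\inner G{\dot y}$. For this family, the left-hand side of \eqref{interp} is $A^2D_1(s,t)+D(s,t)$, where
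\[
D_1(s,t)\ge c\big(\norm{X_1(s)-X_1(t)}^2+\norm{\nabla\Phi_1(X_1(s))-\nabla\Phi_1(X_1(t))}^2\big).
\]
So \eqref{interp} holds when $s,t\le1$, and when $s,t\ge t_0$.

For the other pairs, the interval between $s$ and $t$ meets $[\frac12,t_0+1]$ in length at least $\min\{\frac12,|s-t|\}$. The function $\Phi_1\circ X_1$ has a continuous negative derivative on $(0,\infty)$, and $\Phi_1$ is Lipschitz on bounded sets. Hence $\norm{X_1(s)-X_1(t)}\ge c'\min\{1,|s-t|\}$ for these pairs. On the other hand, Lemma \ref{L:spiral}a) and the identity $\inner G{\dot y}=-\frac12\frac d{dt}\norm{\dot y}^2-\frac\alpha t\norm{\dot y}^2$ give
\[
|D(s,t)|+\norm{y(s)-y(t)}^2+\norm{G(s)-G(t)}^2\le C\min\{1,|s-t|^2\}.
\]
Thus \eqref{interp} holds for all pairs, with some positive constant, once $A$ is large. By Lemma \ref{L:interp}, $x$ is a trajectory of a function in $\mathcal S$.

Now consider $a=A^2t^{2\alpha\lambda}\norm{\dot X_1}^2+t^{2\alpha\lambda}\norm{\dot y}^2$, which is positive and tends to $\infty$. By \eqref{X1}, the derivative of the first term is at least $-Ct^{2\alpha\lambda-\alpha-1}$. The derivative of the second is asymptotic to $2(\alpha\lambda-p)t^{2\alpha\lambda-2p-1}$. Since $2p<\alpha$, we have $\dot a>0$ for large $t$, and Lemma \ref{L:avg} applies.
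\end{proof}

By Theorem \ref{T1}iii), this function $\Phi$ cannot be $\mathcal C^2$. To obtain a smooth example, we place longer and longer pieces of its trajectory at larger and larger scales.

\begin{proof}[Proof of Theorem \ref{T2}ii)]
Choose $\lambda'\in(\frac13,\frac12)$ with $\lambda'\le\lambda$ and $2\alpha\lambda'\le\frac{2\alpha}3+\epsilon$. Take $\Phi$ and $X$ from Proposition \ref{P:never} for $\lambda'$. Let $\mu$ and $L$ be the constants of $\Phi$, and normalize so that $\min\Phi=\Phi(0)=0$. Note that $X$ never vanishes. Consider the triples
\[
\big(r_kX(t),\ r_k\nabla\Phi(X(t)),\ r_k^2\Phi(X(t))\big),\qquad k\ge1,\quad t\in[0,k],
\]
where $r_k>0$ and $r_{k+1}\min_{[0,k+1]}\norm X\ge\frac{4L}\mu r_k\max_{[0,k]}\norm X$. Two triples with the same $k$ satisfy \eqref{interp}, by scaling. For triples $(x,g,f)$ and $(x',g',f')$ with different $k$,
\[
f'-f-\inner g{x'-x}\ge\frac\mu2\big(\norm x^2+\norm{x'}^2\big)-L\norm x\,\norm{x'}\ge\frac\mu4\big(\norm x^2+\norm{x'}^2\big).
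\]
So \eqref{interp} holds with a constant that depends only on $\mu$ and $L$. Lemma \ref{L:interp} gives an interpolant $\Psi\in\mathcal S$ whose constants $\mu',L'$ do not depend on $(r_k)$. Let $\phi$ be the convolution of $\Psi$ with a smooth probability density supported in the unit ball. Then $\phi\in\mathcal S\cap\mathcal C^\infty$ has the same constants, and $\norm{\nabla\phi-\nabla\Psi}\le L'$.

The function $\phi_k=r_k^{-2}\phi(r_k\,\cdot)$ has an $L'$-Lipschitz gradient, and $\norm{\nabla\phi_k(X)-\nabla\Phi(X)}\le L'/r_k$ on $[0,k]$. By Lemma \ref{L:basic}b), its trajectory from $X(0)$ is within $K_k/r_k$ of $X$ in $\mathcal C^1([0,k])$, where $K_k$ depends only on $k$ and $L'$. Let $\tau'$ be the bound of Proposition \ref{P:lower} for $L'$ and $\lambda'$. Along $X$, the quantity \eqref{crit} for $\lambda'$ is bounded away from zero on $[\tau',k]$. It therefore stays positive there for $\phi_k$, provided $r_k$ exceeds a threshold that does not depend on the other scales. Choose the $r_k$ accordingly. After rescaling, the points $z_k=r_kX(0)$ satisfy $T^\lambda(z_k)\ge T^{\lambda'}(z_k)\ge k$ for $\phi$.

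Finally, given $t\ge\tau'$, take $k\ge2t$. Then $\bm x_{z_k}(t)=x_{z_k}(t)$. Apply \eqref{tail} with $S=2t$ and then \eqref{speed}, both for $\lambda'$. With $c>0$ independent of $t$ and $k$, we get
\[
\phi(\bm x_{z_k}(t))-\phi^*\ge c\,t^{-2\alpha\lambda'}\norm{\nabla\phi(z_k)}^2\ge2c\mu'\,t^{-2\alpha\lambda'}\big(\phi(z_k)-\phi^*\big).\qedhere
\]
\end{proof}

\subsection{The exponent for $\beta\ge1/\sqrt L$}

When $\beta>0$, a narrow spike of the Hessian can trigger a restart while leaving the trajectory almost unchanged.

\begin{proof}[Proof of Theorem \ref{T2}iii)]
Set
\[
\bar t=\frac{2(1+\alpha\lambda)}{\beta L},\qquad\bar\kappa=\frac{3\mu\bar t}{2(\alpha+1)}.
\]
The hypotheses give $\mu\bar t^{\,2}\le\alpha+1$ and $\bar\kappa\le96\kappa_1$. Let $w$ be the trajectory of $\frac\mu2x^2$ from $1$. It satisfies $m\dot w=-\mu\int_0^tmw\,ds$, with $m=t^\alpha e^{\beta\mu t}$. As long as $w$ remains positive, it decreases, and \eqref{weight} with $\beta\mu$ in place of $\gamma$ yields
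\[
\frac{\mu tw}{\alpha+1+\beta\mu t}\le-\dot w\le\frac{\mu t}{\alpha+1}.
\]
Thus $w\ge1-\frac{\mu t^2}{2(\alpha+1)}\ge\frac12$ on $[0,\bar t]$. Since $(1-u)^2\ge e^{-3u}$ on $[0,\frac12]$, we get $w(t)^2\ge e^{-\bar\kappa t}$ on $[0,\bar t]$. Moreover, on some interval $[t',\bar t]$ with $0<t'<\bar t$,
\begin{equation}\label{spike}
-\mu w\dot w-\Big(\frac{\alpha(1-\lambda)}t+\beta L\Big)\dot w^2\le\Big(\frac{1+\alpha\lambda}t+\beta\mu-\beta L\Big)\dot w^2<0.
\end{equation}

Define $\phi_N$ by $\phi_N(0)=\phi_N'(0)=0$ and $\phi_N''(x)=\mu+(L-\mu)\cos^{2N}(Nx)$. Then $\phi_N'(x)\to\mu x$ locally uniformly. If $z_N\to z>0$, Lemma \ref{L:basic}b) shows that the trajectory of $\phi_N$ from $z_N$ converges to $zw$ in $\mathcal C^1([0,\bar t])$. For large $N$, it crosses a point of $\frac\pi N\mathbb Z$ during $[t',\bar t]$, and $\phi_N''=L$ at that point. By \eqref{crit} and \eqref{spike}, it follows that $\tau\le T^\lambda(z_N)\le\bar t$.

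Start from $z_0=1$, fix $k$, and apply this to the first $k$ cycles in turn. Along a subsequence, their lengths converge to some $s_1,\dots,s_k\in[\tau,\bar t]$. Let $S=\sum_js_j\ge k\tau$. Passing to the limit in \eqref{rate} at the end of the $k$-th cycle, we obtain
\[
e^{-\bar\kappa S}\le\prod_jw(s_j)^2\le Ce^{-\kappa S}.
\]
Letting $k\to\infty$ gives $\kappa\le\bar\kappa$.
\end{proof}

\section{Conclusion}\label{s:concl}

Any positive amount of Hessian-driven damping makes the extended speed restart proper for every $\lambda\in[0,1]$, which answers the question raised in \cite{MGP}. Without that damping, the scheme is proper for all functions satisfying (H) exactly when $\lambda\le\frac13$. It converges linearly for all such functions and all initial points exactly when $\lambda<\frac12$.

Some matters are not addressed here. The dimensions and condition numbers of the examples in Theorem \ref{T2}i) and ii) depend on the parameters, and we have not tried to minimize them. We do not claim that the exponents in Theorem \ref{T1} are optimal when $\beta<1/\sqrt L$. All the results concern the continuous dynamics, and the discrete criterion proposed in \cite{MGP} requires a separate analysis.

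\end{document}
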